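\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\CC{\mathbb{C}}
\def\NN{\mathbb{N}}
\def\FF{\mathbb{F}}
\def\ff{\varphi}
\def\ee{\varepsilon}
\def\id{\mathrm{id}}
\def\HS{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\sloppy
\title[A de Finetti Theorem without a State]{A de Finetti Theorem without a State:\\
Invariance of Norms under Quantum Permutations\\ Characterizes Reduced Amalgamated Free Powers}
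\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(x_i)_{i\in\NN}$ be an infinite sequence in a unital $C^*$-algebra on which no state
is given. We prove that the operator norms of all $*$-polynomials in the $x_i$ are
invariant under quantum permutations if and only if the $x_i$ are identical copies in a
reduced free product, amalgamated over their tail $C^*$-algebra. (For a degenerate
conditional expectation, ``reduced'' means vertex-reduced.) Moreover, it suffices to ask
for invariance under the finite-dimensional quantum permutations and under a single
non-amenable one, which may be chosen arbitrarily. No amenable one can take its place.
\end{abstract}

\maketitle

\section{Introduction}

A de Finetti theorem starts from a symmetric probability law and shows that it is
conditionally a product. In the noncommutative theorem of K\"ostler and Speicher
\cite{KS} the symmetry is that of Wang's quantum permutation groups $A_s(n)$, acting by
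\begin{equation}\label{eq:action}
x_i\mapsto (u\cdot x)_i:=\sum_j u_{ij}\otimes x_j,
\end{equation}
and the product is a free product with amalgamation over the tail algebra.

The substitution \eqref{eq:action} makes sense without any probability law. We may
therefore ask what follows if it preserves just the \emph{norms}, i.e., if
\begin{equation}\label{eq:norms}
\|P(u\cdot x)\|=\|P(x)\|\qquad\text{for all noncommutative $*$-polynomials $P$.}
\end{equation}
For commuting variables and ordinary permutations the answer is: very little. The norms
then record only the support of the joint distribution, and a symmetric support such as
$\{0,1\}^\NN$ determines neither a law of large numbers nor any kind of independence. We
will see that quantum permutations behave differently. Invariance of the norms
produces a conditional expectation, makes the variables free with respect to it, and
determines the $C^*$-algebra as a free product.

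There is a second difference from the theory of invariant states. The proof in \cite{KS}
extracts freeness from a quantum permutation built out of two projections. For norms no
such quantum permutation is enough, and the dividing line turns out to be amenability. A
quantum permutation is given by a magic unitary $u=(u_{ij})$, and we call it
\emph{amenable} if there are Hilbert--Schmidt operators of Hilbert--Schmidt norm one which
almost commute with its entries. Our main result is the following; the definitions are
spelled out in Section 2.

\begin{theorem}\label{thm:main}
Let $\cA$ be the unital $C^*$-algebra generated by an infinite sequence
$x=(x_i)_{i\in\NN}$, let
$$\cB:=\bigcap_{n=1}^\infty C^*(1,x_k\mid k\geq n)$$
be its tail algebra, and let $u$ be any non-amenable magic unitary. The following
conditions are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The norms of $x$ are invariant under all magic unitaries.
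\item The norms of $x$ are invariant under the finite-dimensional magic unitaries and
under $u$.
\item There is a conditional expectation $E:\cA\to\cB$ for which the algebras
$C^*(\cB,x_i)$ are identically distributed and $\cA$ is their reduced free product with
amalgamation over $\cB$.
\end{enumerate}
\end{theorem}

In (c), identical distribution means that $x_1\mapsto x_i$ extends to an isomorphism
$C^*(\cB,x_1)\to C^*(\cB,x_i)$ which fixes $\cB$ and preserves $E$. The reduced free
product is Voiculescu's \cite{Voi} whenever the GNS representation of $C^*(\cB,x_1)$
associated with $E$ is faithful. In general it is the vertex-reduced product of Fima and
Germain \cite{FG}; the degenerate case does occur, see Remark \ref{rem:urn}.

Let us say that \emph{the quantum permutation groups act on $\cA$} if, for each $n$,
formula \eqref{eq:action} (with the $x_i$, $i>n$, left fixed) defines a unital
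$*$-homomorphism $\cA\to A_s(n)\otimes\cA$. This is the case for full free products as well
as for reduced ones. The theorem yields a Kesten-type test which singles out the latter.

\begin{corollary}\label{cor:main}
Assume that the quantum permutation groups act on $\cA$.
\begin{enumerate}
\item The norms of $x$ are invariant under every amenable magic unitary. If they are
invariant under one non-amenable magic unitary, then \textnormal{(c)} holds.
\item If $\cA$ is simple, then \textnormal{(c)} holds.
\item If $\cA$ has a faithful state which is invariant under $A_s(5)$, then
\textnormal{(c)} holds. This becomes false with $A_s(4)$ in place of $A_s(5)$.
\end{enumerate}
\end{corollary}

The theorem of \cite{KS} has been extended to sequences of algebras \cite{Cur} and to
other quantum groups \cite{BCS,Liu}. Closest to our setting is the work of Dykema,
K\"ostler and Williams \cite{DKW}, who describe the quantum symmetric states on a full free
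product in terms of reduced free products over a tail $C^*$-algebra. All these results
assume an invariant state and describe that state. They do not give the norm of an algebra
such as $\cA$, on which the invariant states need not even form a faithful family. We are
not aware of earlier work on condition \eqref{eq:norms}.

To recognize a reduced free product we will use ping-pong projections. This criterion is
due to Hasegawa \cite{Has}. Producing relations of this kind approximately, and then
passing to a sequence algebra, is an idea which appears in Ozawa's work on selflessness
\cite{Oza}. Our task is to construct the conditional expectation and the projections from
the symmetry alone.

Section 2 contains the preliminaries. In Section 3 we show that reduced free products have
invariant norms. Section 4 constructs the conditional expectation through a law of large
numbers in operator norm. In Section 5 we amplify the spectral gap of $u$ until the
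ping-pong projections appear, which finishes the proof of Theorem \ref{thm:main}. We end
with the proof of Corollary \ref{cor:main} and some remarks and examples.

\section{Preliminaries}

Tensor products of $C^*$-algebras are minimal, and representations are unital.

\subsection{Quantum permutations and invariance of norms}

\begin{definition}
1) A \emph{magic unitary} of size $n$ on a Hilbert space $H\neq 0$ is a matrix
$v=(v_{ij})_{i,j=1}^n$ of projections on $H$ all of whose rows and columns sum to $1$. It
is \emph{finite-dimensional} if $H$ is. We put $v_{ij}=\delta_{ij}1$ if $i>n$ or $j>n$, so
that the size may be increased at will. The universal $C^*$-algebra generated by the
entries of a magic unitary of size $n$ is $A_s(n)$, see \cite{Wang}.

2) The norms of $x$ are \emph{invariant under $v$} if $\|P(v\cdot x)\|=\|P(x)\|$ for all
$*$-polynomials $P$. Equivalently, $x_i\mapsto(v\cdot x)_i$ extends to an injective unital
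$*$-homomorphism $\alpha_v:\cA\to B(H)\otimes\cA$. In this case we call $v$
\emph{admissible}.
\end{definition}

The product of magic unitaries $v$ on $H$ and $w$ on $H'$ is the magic unitary
$$(v*w)_{ik}=\sum_j v_{ij}\otimes w_{jk}$$
on $H\otimes H'$. Products of admissible magic unitaries are admissible, with
$\alpha_{v*w}=(\id\otimes\alpha_w)\circ\alpha_v$. If permutation matrices are admissible,
we can thus move an admissible $v$ to any block of indices, and multiply several such
copies placed on disjoint blocks. The result is admissible and block diagonal, and each
block acts on a tensor factor of its own. We refer to it as \emph{independent copies} of
$v$.

We also need a way to complete rectangular matrices. If $w=(w_{ij})$ is a $k\times l$
matrix of projections which are orthogonal within each row and within each column, then
\begin{equation}\label{eq:completion}
\begin{pmatrix}
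w&\operatorname{diag}\bigl(1-\sum_j w_{ij}\bigr)_{i\leq k}\\
\operatorname{diag}\bigl(1-\sum_i w_{ij}\bigr)_{j\leq l}&w^{t}
\end{pmatrix}
\end{equation}
is a magic unitary of size $k+l$; here $(w^t)_{ji}=w_{ij}$.

\subsection{Amenable quantum permutations}

Let $\HS(H)=H\otimes\bar H$ be the Hilbert space of Hilbert--Schmidt operators. We identify
$\HS(H\otimes H')$ with $\HS(H)\otimes\HS(H')$. A finite family of projections $(e_j)$ with
sum $1$ defines an orthogonal projection $\xi\mapsto\sum_j e_j\xi e_j$ on $\HS(H)$, its
\emph{pinching}. The range consists of the $\xi$ which commute with all $e_j$. We write
$Q^v_i$ for the pinching by the $i$-th row of $v$. The following is the counterpart of
Bekka's notion of an amenable representation \cite{Bek}.

\begin{definition}
A magic unitary $v$ of size $n$ is \emph{amenable} if there are unit vectors
$\xi_k\in\HS(H)$ with $\|v_{ij}\xi_k-\xi_kv_{ij}\|_2\to0$ for all $i,j$. Equivalently,
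$\|Q_1^v+\dots+Q_n^v\|=n$.
\end{definition}

Finite-dimensional magic unitaries are amenable. For a non-amenable example, note first that
$v^\dagger_{ji}:=\bar v_{ij}$ defines a magic unitary on $\bar H$ with
$Q_i^v=(v*v^\dagger)_{ii}$. Now let $v$ be the generating matrix of $A_s(n)$, $n\geq4$, in
the GNS representation of the Haar state $h$. The moments of $\sum_i v_{ii}$ under $h$ are
the Catalan numbers \cite{Ban}. By the invariance of $h$, the same holds for the moments of
$\sum_iQ_i^v$ under $h\otimes\id$. As $h\otimes \id$ is faithful on
$C^*(v_{ij})\otimes B(\bar H)$, we get $\|\sum_iQ_i^v\|=4$. So $v$ is non-amenable for
$n\geq5$.

\subsection{Reduced free products with amalgamation}

Let $\cB\subset\cD$ be a unital inclusion of $C^*$-algebras with a conditional expectation
$E:\cD\to\cB$, and put $\cD^\circ=\ker E$. Let $\cP$ be the algebraic free product of
copies $\cD_i$ ($i\in\NN$) of $\cD$, amalgamated over $\cB$. The copy of $a\in\cD$ in
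$\cD_i$ is denoted by $a_i$. The algebra $\cP$ is spanned by $\cB$ and the \emph{reduced
words}
\begin{equation}\label{eq:word}
y=a^1_{i_1}\cdots a^d_{i_d},\qquad a^1,\dots,a^d\in\cD^\circ,\quad
i_1\neq i_2\neq\dots\neq i_d .
\end{equation}
Let $X=\cB\oplus X^\circ$ be the GNS Hilbert $\cB$-module of $E$, with canonical map
$a\mapsto\hat a$, and let $X_i^\circ$ be copies of $X^\circ$. For a representation of $\cB$
on $L$ put
$$\cF(L)=L\oplus\bigoplus_{d\geq1}\ \bigoplus_{i_1\neq\dots\neq i_d}
X^\circ_{i_1}\otimes_\cB\dots\otimes_\cB X^\circ_{i_d}\otimes_\cB L .$$
Let $R_k$ be the projection onto the summands with $i_1=k$. Then
$\cF(L)=X\otimes_\cB(1-R_k)\cF(L)$, and letting $\cD_k$ act on the factor $X$ we obtain a
representation of $\cP$.

For $i\in\NN$ and a representation of $\cD$ on $K$, define $\cF_i(K)$ in the same way, with
$L=K$ and with the following changes: only summands with $i_d\neq i$ are kept, the summand
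$K$ is added to the range of $R_i$, and $\cD_i$ acts on it by the given representation.
As representations of $\cP$ we have $\cF(L)=\cF_i(X\otimes_\cB L)$.

\begin{definition}
For $y\in\cP$ let $\|y\|_r$ be the supremum of the norms of $y$ on all the spaces
$\cF_i(K)$. The \emph{reduced free product} of the $\cD_i$ is the $C^*$-algebra obtained
from $(\cP,\|\cdot\|_r)$ by separation and completion.
\end{definition}

This is the construction of \cite{FG}, written for countably many factors. Since
$\cF_i(K)$ is induced from $K$ by a Hilbert $\cD$-module, it suffices to take one faithful
$K$ for each $i$. If $\cD$ acts faithfully on $X$, we can take $K=X\otimes_\cB L$ with $L$
faithful, and we recover the definition of \cite{Voi}. In every case, compression from
$\cF(L)$ to $L$ extends $E$ to a conditional expectation on the reduced free product which
vanishes on reduced words. Thus the $\cD_i$ are free with respect to $E$.

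\subsection{Ping-pong projections}

\begin{definition}
A \emph{ping-pong representation} is a representation of $\cP$ on a Hilbert space $H$,
together with mutually orthogonal projections $(R_i)_{i\in\NN}$ which commute with $\cB$
and satisfy
\begin{equation}\label{eq:pingpong}
(1-R_i)\,a_i\,(1-R_i)=0\qquad\text{for all $a\in\cD^\circ$ and $i\in\NN$.}
\end{equation}
We call it \emph{faithful} if each $\cD_i$ acts faithfully on $H$ and $\cB$ acts faithfully
on $H_0:=(1-\sum_iR_i)H$.
\end{definition}

For a faithful representation $K$ of $\cD$, the space $\cF(K)\oplus\bigoplus_i\cF_i(K)$ is
a faithful ping-pong representation. For non-degenerate $E$ the upper bound in the next
proposition is contained in \cite[Corollary 4.2.3]{Has}, and \cite[Remark 2.2.1]{Has} notes
that the degenerate case can be treated likewise. Since we cannot exclude that case, we
give a direct proof.

\begin{proposition}\label{prop:pingpong}
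In a ping-pong representation every $y\in\cP$ has norm at most $\|y\|_r$. In a faithful
ping-pong representation its norm equals $\|y\|_r$.
\end{proposition}

\begin{proof}
By \eqref{eq:pingpong}, a reduced word \eqref{eq:word} maps $(1-R_{i_d})H$ into
$R_{i_1}H$. In particular it maps $H_0$ into $H_0^\perp$. Similarly, if $K\subset R_iH$ is
a closed $\cD_i$-invariant subspace, then reduced words with $i_1\neq i\neq i_d$ map $K$
into $K^\perp$. These facts determine the compressions of $\cP$ to $H_0$ and to $K$, and so
\begin{equation}\label{eq:subreps}
\overline{\cP H_0}\cong\cF(H_0),\qquad \overline{\cP K}\cong\cF_i(K).
\end{equation}

We start with the upper bound. The orthogonal complement $K_i$ of $\cD_i(1-R_i)H$ is
$\cD_i$-invariant and contained in $R_iH$. Let $H'$ be the closed span of $\cP H_0$ and of
all $\cP K_i$. By \eqref{eq:subreps}, the kernel of the map from the full to the reduced
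free product annihilates $H'$, so the bound holds on $H'$. Furthermore $H'$ is spanned by
subspaces each of which lies in $H_0$ or in some $R_kH$. Hence $L:=H\ominus H'$ is
invariant under $\cP$ and under all $R_k$. By construction $L=\bigoplus_iR_iL$, and
$\hat a\otimes\zeta\mapsto a_i\zeta$ is a unitary from $X^\circ\otimes_\cB(1-R_i)L$ onto
$R_iL$. We can therefore define $\cB$-linear isometries $V_d$ from $L$ into the part of
degree $d$ of $\cF(L)$ by $V_0=\id$ and
$$V_{d+1}(a_i\zeta)=\hat a_i\otimes V_d\zeta\qquad(a\in\cD^\circ,\ \zeta\in(1-R_i)L).$$
For $a\in\cD^\circ$ write, on both spaces, $a_i=a^++a^0+a^-$, where $a^+=R_ia_i(1-R_i)$,
$a^0=R_ia_iR_i$ and $a^-=(1-R_i)a_iR_i$. For $d\geq1$ we have $R_iV_d=V_dR_i$ and
$$a^+V_d=V_{d+1}a^+,\qquad a^0V_d=V_da^0,\qquad a^-V_d=V_{d-1}a^- .$$
Thus the isometries $W_N=N^{-1/2}(V_1+\dots+V_N)$ satisfy
$\|a_iW_N-W_Na_i\|\leq4\|a\|N^{-1/2}$. It follows that $\|yW_N-W_Ny\|\to0$ for all
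$y\in\cP$, which gives the bound on $L$.

Now let the representation be faithful, and let $J$ be the kernel of the action of $\cD$ on
$X$. This is also the kernel of its action on $X\otimes_\cB H_0$. For $a\in J$ we have
$E(aa^*)=0$, hence $a_iH\subset R_iH$ by \eqref{eq:pingpong}. The closed span $K$ of these
ranges is thus a $\cD_i$-invariant subspace of $R_iH$, and $J$ acts faithfully on it.
Consequently $K\oplus(X\otimes_\cB H_0)$ is a faithful representation of $\cD$. By
\eqref{eq:subreps}, $H$ contains both $\cF_i(K)$ and $\cF_i(X\otimes_\cB H_0)=\cF(H_0)$.
As $i$ was arbitrary, this gives the lower bound.
\end{proof}

\section{Norms in reduced free products\\ are invariant under quantum permutations}

The implication (c)$\implies$(a) holds for any amalgam. The reason is that the ping-pong
projections can be quantum permuted along with the variables.

\begin{proposition}
Let $x_i$ $(i\in\NN)$ be the copies of an element of $\cD$ in the reduced free product of
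the $\cD_i$. Then the norms of $x$ are invariant under every magic unitary $v$.
\end{proposition}

\begin{proof}
Take a faithful ping-pong representation and put
$$\tilde a_i=\sum_jv_{ij}\otimes a_j,\qquad \tilde R_i=\sum_jv_{ij}\otimes R_j .$$
The entries of a row of $v$ are orthogonal and sum to $1$. Hence each $a\mapsto\tilde a_i$
is a faithful representation of $\cD$ which sends $b\in\cB$ to $1\otimes b$, each
$\tilde R_i$ is a projection commuting with $1\otimes\cB$, and for $a\in\cD^\circ$
$$(1-\tilde R_i)\tilde a_i(1-\tilde R_i)=\sum_jv_{ij}\otimes(1-R_j)a_j(1-R_j)=0 .$$
The column relations give $\tilde R_i\tilde R_k=\sum_jv_{ij}v_{kj}\otimes R_j=0$ for
$i\neq k$, and $\sum_i\tilde R_i=1\otimes\sum_jR_j$. So we have a second faithful ping-pong
representation. By Proposition \ref{prop:pingpong} both give the same norms.
\end{proof}

\section{Construction of the conditional expectation\\ onto the tail algebra}

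Since (a)$\implies$(b) is trivial, it remains to prove (b)$\implies$(c). From now until the
end of that proof we assume (b), and $n\geq3$ denotes the size of $u$.

\begin{notation}
Let $\cB$ be the tail algebra and $\cD=C^*(\cB,x_1)$. An admissible $v$ moves only finitely
many $x_i$, so $\alpha_v(b)=1\otimes b$ for $b\in\cB$. In particular, finite permutations
act on $\cA$ by automorphisms fixing $\cB$. We thus have isomorphisms $a\mapsto a_i$ from
$\cD$ onto $C^*(\cB,x_i)$ which fix $\cB$ and send $x_1$ to $x_i$. For a finite non-empty
set $S\subset\NN$ we put $a_S=|S|^{-1}\sum_{i\in S}a_i$. Finally, we set
$$\Delta_k(a)=\|a_S-a_T\|,\qquad\text{where $S\cap T=\emptyset$ and $|S|=|T|=k$;}$$
this does not depend on the choice of $S$ and $T$.
\end{notation}

For admissible $v$ and $a\in\cD$ we have $\alpha_v(a_i)=\sum_jv_{ij}\otimes a_j$, because
both sides are $*$-homomorphisms in $a$ which agree on $\cB$ and on $x_1$. Averaging over
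subsets of size $k$ shows that
\begin{equation}\label{eq:monotone}
\|a_S-a_T\|\leq\Delta_k(a)\qquad\text{whenever $S\cap T=\emptyset$ and $|S|,|T|\geq k$.}
\end{equation}
In particular $\Delta_k(a)$ decreases with $k$. We want to show that it tends to zero. The
following lemma converts the non-amenability of $u$ into a strict contraction. By a
\emph{POVM} we mean a finite family of positive operators with sum $1$.

\begin{lemma}\label{lem:gate}
There are an admissible magic unitary $w$ of even size $2r$, a number $0<\theta<1$, and
POVMs $(N_j)_{j\leq 2r}$ and $(N_j')_{j\leq 2r}$ such that
$$\frac1r\sum_{i=1}^r(w_{ij}-w_{r+i,j})=\theta\,(N_j-N_j')\qquad(j=1,\dots,2r).$$
\end{lemma}

\begin{proof}
Put $r=n+1$. Let $e_1,\dots,e_n$ be the diagonal matrix units of $M_n(\CC)$ and $e_r$ the
projection onto the constant vectors; together they generate $M_n(\CC)$. Define a
finite-dimensional magic unitary $F$ of size $2r$ by
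$$F_{ii}=F_{r+i,r+i}=e_i,\qquad F_{i,r+i}=F_{r+i,i}=1-e_i\qquad(i\leq r),$$
and let $w=F*u$. The operators $s_j=\sum_{i\leq r}(w_{ij}-w_{r+i,j})$ are selfadjoint
unitaries with $\sum_js_j=0$. With $g_i=2e_i-1$ we have
$$s_j=\sum_{i=1}^ng_i\otimes u_{ij}\quad(j\leq n),\qquad
s_{r+i}=-g_i\otimes1\quad(i\leq r).$$
So the unital algebra generated by the $s_j$ contains $M_n(\CC)\otimes1$. As
$(e_i\otimes1)s_j=e_i\otimes(2u_{ij}-1)$ for $i,j\leq n$, it also contains every
$1\otimes u_{ij}$.

We claim that $\|\sum_js_j\otimes\bar s_j\|<2r$. Otherwise there are a sign $\pm$ and
Hilbert--Schmidt unit vectors $\xi_k$ with $\|s_j\xi_k\mp\xi_ks_j\|_2\to0$ for all $j$.
They cannot almost anticommute with all $s_j$, because $\sum_{i\leq n}s_{r+i}=(n-2)1$.
Hence they almost commute with all $s_j$, and so with all $1\otimes u_{ij}$. The row
pinchings of $1\otimes u$ are the $1\otimes Q^u_i$, so this gives
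$\|\sum_{i\leq n}Q_i^u\|=n$, a contradiction.

By Haagerup's Cauchy--Schwarz inequality \cite{Haa},
$$\Bigl\|\sum_js_j\otimes\bar c_j\Bigr\|\leq
\Bigl\|\sum_js_j\otimes\bar s_j\Bigr\|^{1/2}\Bigl\|\sum_jc_j\otimes\bar c_j\Bigr\|^{1/2}$$
for all matrices $c_j$. Thus the selfadjoint map $\Phi$ on the $C^*$-algebra $\CC^{2r}$
given by $\Phi(\delta_j)=s_j$ has $\|\Phi\|_{cb}\leq2r\theta$ for some $0<\theta<1$.
Wittstock's decomposition theorem \cite[Theorem 8.5]{Pau} provides a completely positive
$\Psi$ with $\|\Psi\|\leq\|\Phi\|_{cb}$ such that $\Psi\pm\Phi$ are completely positive.
The positive operators $M_j^\pm=\frac12(\Psi\pm\Phi)(\delta_j)$ satisfy
$$s_j=M_j^+-M_j^-,\qquad \sum_jM_j^\pm=\tfrac12\Psi(1)\leq r\theta .$$
Add $r\theta-\frac12\Psi(1)$ to both $M_1^+$ and $M_1^-$, and divide both families by
$r\theta$.
\end{proof}

\begin{proposition}\label{prop:lln}
For every $a\in\cD$ we have $\Delta_k(a)\to0$. The averages $a_S$ converge in norm as
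$|S|\to\infty$, their limit $E(a)$ defines a conditional expectation $E:\cD\to\cB$, and
$\|a_S-E(a)\|\leq\Delta_{|S|}(a)$.
\end{proposition}

\begin{proof}
Let $v$ consist of $2k$ independent copies of the magic unitary $w$ of Lemma
\ref{lem:gate}, and write $(l,j)$ for the $j$-th index of the $l$-th block. Let $S$ be the
union of the first halves of the blocks, and $T$ the union of the second halves. Then
$$\alpha_v(a_S-a_T)=\frac\theta{2k}\sum_{l=1}^{2k}(Y_l-Y_l'),$$
where $Y_l=\sum_jN_j\otimes a_{(l,j)}$ and $Y_l'=\sum_jN'_j\otimes a_{(l,j)}$, with $N_j$
and $N_j'$ placed in the $l$-th tensor factor. The right hand side is $\theta$ times the
average, over all subsets $\Lambda\subset\{1,\dots,2k\}$ of size $k$, of
\begin{equation}\label{eq:split}
\frac1k\sum_{l\in\Lambda}Y_l-\frac1k\sum_{l\notin\Lambda}Y_l' .
\end{equation}
In \eqref{eq:split} each tensor factor carries only one of the two POVMs. Let
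$(N_{\mathbf j})$, indexed by $\mathbf j=(j_1,\dots,j_{2k})$, be the tensor product of these
$2k$ POVMs. Then \eqref{eq:split} equals
$$\sum_{\mathbf j}N_{\mathbf j}\otimes\Bigl(\frac1k\sum_{l\in\Lambda}a_{(l,j_l)}
-\frac1k\sum_{l\notin\Lambda}a_{(l,j_l)}\Bigr).$$
Every bracket has norm $\Delta_k(a)$, so the sum has norm at most $\Delta_k(a)$. Since
$\alpha_v$ is isometric, we conclude that
$$\Delta_{2kr}(a)\leq\theta\,\Delta_k(a).$$
Hence the decreasing sequence $\Delta_k(a)$ tends to zero.

Comparing with a third, disjoint set, we get $\|a_S-a_{S'}\|\leq2\Delta_k(a)$ from
\eqref{eq:monotone} whenever $|S|,|S'|\geq k$. So the limit $E(a)$ exists, and letting
$|T|\to\infty$ in \eqref{eq:monotone} gives the stated estimate. We may take the sets $S$
arbitrarily far out, whence $E(a)\in\cB$. Finally, $E$ is contractive and is the identity
on $\cB$.
\end{proof}

We will need this law of large numbers also for weights which are non-commuting operators.
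Such weights can be dilated to a quantum permutation.

\begin{proposition}\label{prop:weights}
Let $k\in\NN$ and let $M_1,\dots,M_l$ be positive operators on a Hilbert space $H$ with
$\sum_jM_j\leq1$ and $\|M_j\|\leq1/k$ for all $j$. Then
$$\Bigl\|\sum_{j=1}^lM_j\otimes a_j\Bigr\|\leq4\Delta_k(a)\qquad
\text{for all $a\in\cD$ with $E(a)=0$.}$$
\end{proposition}

\begin{proof}
The norm is the supremum over the compressions to finite-dimensional subspaces of $H$, so we
may assume $\dim H<\infty$. Consider operator matrices on $H^{kl}$, indexed by pairs
$(i,j)$ with $i\leq k$ and $j\leq l$. Let $C$ have the entry $M_j^{1/2}M_{j'}^{1/2}$ at
position $((i,j),(i',j'))$. Let $C_1$, $C_2$ and $C_0$ arise from $C$ by keeping only the
entries with $i=i'$, with $j=j'$, and with $(i,j)=(i',j')$, respectively. These are
positive, with $\|C_1\|=\|\sum_jM_j\|\leq1$ and $\|C_2\|=\max_jk\|M_j\|\leq1$. Therefore
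$$G:=1-\tfrac12(C_1+C_2-C_0)\geq0 .$$
Let $\iota_{ij}:H\to H^{kl}$ be the coordinate embeddings, and define
$J_{ij}:H\to H\oplus H^{kl}$ by
$$J_{ij}\zeta=\bigl(2^{-1/2}M_j^{1/2}\zeta,\ G^{1/2}\iota_{ij}\zeta\bigr).$$
The operators $J_{ij}^*J_{i'j'}$ are the entries of $\frac12C+G$. If $i=i'$ or $j=j'$, such
an entry agrees with that of the identity matrix. Hence the $w_{ij}=J_{ij}J_{ij}^*$ are
projections which are orthogonal within rows and columns. The compression of $w_{ij}$ to
$H$ is $\frac12M_j$.

Let $v$ be the completion \eqref{eq:completion} of $w$. It is finite-dimensional and thus
admissible. With $S=\{1,\dots,k\}$, the compression of $\alpha_v(a_S)$ to $H$ is
$$\frac12\sum_jM_j\otimes a_j+\Bigl(1-\frac12\sum_jM_j\Bigr)\otimes a_{l+S}.$$
Both $a_S$ and $a_{l+S}$ have norm at most $\Delta_k(a)$, and the assertion follows.
\end{proof}

\section{Invariance of norms implies\\ that the algebra is a reduced free product}

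Our aim is an admissible magic unitary whose first $m$ row pinchings are almost orthogonal
to each other. What we are given is much weaker: the $n$ row pinchings of $u$ have no almost
common fixed vector. We measure how far this can be improved by
$$\gamma:=\inf\Bigl\{\frac1N\bigl\|Q_1^\rho+\dots+Q_N^\rho\bigr\|\ \Big|\
\text{$\rho$ admissible, $N\in\NN$}\Bigr\},$$
and we will prove that $\gamma=0$. The finite-dimensional ingredient is a family of
pinchings which have almost nothing in common except the scalars. The estimate is the usual
Weyl differencing.

\begin{lemma}\label{lem:bases}
Let $m\in\NN$ and let $p>\max(m,3)$ be a prime. For $i=1,\dots,m$ there are projections
$(e^i_t)_{t\in\FF_p}$ on $\ell^2(\FF_p^2)$, of rank $p$ and with sum $1$, whose pinchings
$P_i$ satisfy
$$\|P_iP_k-\Pi_0\|\leq(2/p)^{1/4}\qquad(i\neq k).$$
Here $\Pi_0$ is the projection of $\HS(\ell^2(\FF_p^2))$ onto $\CC1$.
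\end{lemma}

\begin{proof}
Fix a non-trivial additive character $\chi$ of $\FF_p$ and put $f(z)=z_1^4+z_2^4$ for
$z\in\FF_p^2$. Let $U_i$ be translation by $\ell_i=(1,i)$, conjugated by the operator of
multiplication with $\chi(i\cdot f)$. Then $U_i^p=1$, and every $p$-th root of unity is an
eigenvalue of multiplicity $p$. Let the $e^i_t$ be the spectral projections of $U_i$, so
that $P_i$ is the average of the conjugations by the powers of $U_i$.

Decompose the Hilbert--Schmidt operators according to $h\in\FF_p^2$ into matrices supported
on the positions $(z+h,z)$, and regard such a matrix as a function of $z$. Each of these
subspaces is invariant under $P_i$. On it, $P_i$ is the averaging along lines of direction
$\ell_i$, conjugated by multiplication with $\chi(i\cdot(f(z+h)-f(z)))$. For $h=0$ we get
$P_iP_k=\Pi_0$, since $\ell_i,\ell_k$ form a basis of $\FF_p^2$.

Let $h\neq0$ and $g(z)=(k-i)(f(z+h)-f(z))$. Two lines of directions $\ell_i$ and $\ell_k$
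meet in exactly one point. So the norm of $P_iP_k$ on the subspace belonging to $h$ is that
of the $p\times p$ matrix $Y=\bigl(p^{-1}\chi(g(\alpha\ell_i+\beta\ell_k))\bigr)_{\alpha,\beta}$.
We have
$$\|Y\|^4\leq\Tr\bigl((YY^*)^2\bigr)=\frac1{p^4}\sum_{\alpha,\beta\in\FF_p}\
\sum_{z\in\FF_p^2}\chi\bigl(g_{\alpha\beta}(z)\bigr),$$
where
$g_{\alpha\beta}(z)=g(z+\alpha\ell_i+\beta\ell_k)-g(z+\alpha\ell_i)-g(z+\beta\ell_k)+g(z)$.
This is a third difference of a quartic polynomial. It is affine in $z$, with linear part
$$24(k-i)\,\alpha\beta\,(h_1z_1+ik\,h_2z_2).$$
The sum over $z$ therefore vanishes unless $\alpha\beta=0$, and we get $\|Y\|^4\leq2/p$.
\end{proof}

\begin{lemma}\label{lem:spread}
For all $m\in\NN$ and $\ee>0$ there are an admissible magic unitary $\sigma$ on a Hilbert
space $H$ and a projection $\Pi$ on $\HS(H)$ with the following properties. Each column of
$\sigma$ has at most one non-zero entry in the first $m$ rows, and for all $i,k\leq m$
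\begin{equation}\label{eq:spread}
\|\Pi Q_i^\sigma\Pi\|\leq\gamma+\ee,\qquad
\|Q_i^\sigma Q_k^\sigma-Q_i^\sigma\Pi Q_k^\sigma\|\leq\ee\quad(i\neq k).
\end{equation}
\end{lemma}

\begin{proof}
Choose $N$ and an admissible $\rho$, of size at least $N$, with
$\|\sum_{b\leq N}Q_b^\rho\|\leq N(\gamma+\ee/2)$. Take a large prime $p$, and split each
projection $e_t^i$ of Lemma \ref{lem:bases} into $N$ projections $e^i_{t,b}$
($b=1,\dots,N$) of rank at most $p/N+1$.

Let $\tilde\rho$ consist of $mp$ independent copies $\rho^{i,t}$ of $\rho$, placed on blocks
labelled by the pairs $(i,t)$, and let $\tilde H$ be its Hilbert space. By
\eqref{eq:completion} there is a magic unitary $F$ on $\ell^2(\FF_p^2)$ whose $i$-th row,
for $i\leq m$, has the entry $e^i_{t,b}$ at the $b$-th index of the block $(i,t)$, for all
$t$ and $b\leq N$, and vanishes elsewhere. Put $\sigma=F*\tilde\rho$ and
$\Pi=\Pi_0\otimes1$. For $i\leq m$, the $i$-th row of $\sigma$ is supported on the blocks
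$(i,t)$, $t\in\FF_p$. Its entry at the $c$-th index of the block $(i,t)$ is
$$\sum_{b=1}^Ne^i_{t,b}\otimes\rho^{i,t}_{bc}.$$
This proves the statement about the columns.

Summing these entries over $c$ gives $e_t^i\otimes1$. Hence $Q_i^\sigma\leq P_i\otimes1$,
and for $i\neq k$
$$\|Q_i^\sigma Q_k^\sigma-Q_i^\sigma\Pi Q_k^\sigma\|
=\|Q_i^\sigma\bigl((P_iP_k-\Pi_0)\otimes1\bigr)Q_k^\sigma\|\leq(2/p)^{1/4}.$$
The range of $\Pi$ consists of the operators $1\otimes\xi$ with $\xi\in\HS(\tilde H)$, and
$\|1\otimes\xi\|_2^2=p^2\|\xi\|_2^2$. Write $Q_b^{i,t}$ for the pinching on $\HS(\tilde H)$
by the $b$-th row of $\rho^{i,t}$. Since the $e^i_{t,b}$ are orthogonal, we have
$Q_i^\sigma(1\otimes\xi)=\sum_{t,b}e^i_{t,b}\otimes Q_b^{i,t}\xi$, and so
\begin{align*}
\langle Q_i^\sigma(1\otimes\xi),1\otimes\xi\rangle
&=\sum_{t,b}\Tr(e^i_{t,b})\,\langle Q_b^{i,t}\xi,\xi\rangle\\
&\leq p\,(p/N+1)\,N(\gamma+\ee/2)\,\|\xi\|_2^2 .
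\end{align*}
Thus $\|\Pi Q_i^\sigma\Pi\|\leq(1+N/p)(\gamma+\ee/2)$. For large $p$ we obtain
\eqref{eq:spread}.
\end{proof}

Now we use the non-amenability of $u$ for the second time.

\begin{proposition}\label{prop:angles}
We have $\gamma=0$. Consequently, for all $m\in\NN$ and $\eta>0$ there is an admissible
$\sigma$ with $\|Q_i^\sigma Q_k^\sigma\|\leq\eta$ for all distinct $i,k\leq m$.
\end{proposition}

\begin{proof}
Put $\delta=\frac1n\|\sum_{i\leq n}Q_i^u\|<1$. Let $m$ be a multiple of $n$, and let $v$,
of size $m$, consist of $m/n$ independent copies of $u$. If $C_j$ denotes the pinching by
the $j$-th column of $v$, then
$$\Bigl\|\sum_{j\leq m}C_j\Bigr\|=\Bigl\|\sum_{i\leq m}Q_i^v\Bigr\|\leq\delta m .$$
Take $\sigma$ and $\Pi$ from Lemma \ref{lem:spread}. By the condition on the columns of
$\sigma$, the non-zero entries in the $i$-th row of $v*\sigma$, for $i\leq m$, are just the
non-zero operators among the $v_{ij}\otimes\sigma_{jc}$ ($j\leq m$, $c\in\NN$). Therefore
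$$Z:=\sum_{i\leq m}Q_i^{v*\sigma}=\sum_{j\leq m}G_j,\qquad\text{where }
G_j=C_j\otimes Q_j^\sigma .$$
The $G_j$ are non-zero projections, so $\|Z\|\geq1$. Put $\Pi'=1\otimes\Pi$. From
\eqref{eq:spread} we get $\|\Pi'Z\Pi'\|\leq(\gamma+\ee)\delta m$ and
$$Z^2=Z+\sum_{j\neq l}G_jG_l\leq Z+\sum_{j\neq l}G_j\Pi'G_l+m^2\ee
\leq Z+Z\Pi'Z+m^2\ee .$$
Note that $\|Z\Pi'Z\|=\|\Pi'Z^2\Pi'\|\leq\|Z\|\,\|\Pi'Z\Pi'\|$. Taking norms and dividing by
$\|Z\|$, we arrive at
$$\gamma m\leq\|Z\|\leq1+(\gamma+\ee)\delta m+m^2\ee ;$$
the first inequality holds because $v*\sigma$ is admissible. Let first $\ee\to0$ and then
$m\to\infty$. This gives $\gamma\leq\delta\gamma$, i.e., $\gamma=0$.

With $\gamma=0$, \eqref{eq:spread} yields
$\|Q_i^\sigma Q_k^\sigma\|\leq\ee+\|Q_i^\sigma\Pi\|\,\|\Pi Q_k^\sigma\|\leq2\ee$.
\end{proof}

The pinchings act on $\HS(H)$, whereas we need projections on $H$ itself. We pass from one
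to the other by a minimax version of the familiar test for distinguishing two states.

\begin{proposition}\label{prop:projections}
For all $m\in\NN$ and $\ee>0$ there are an admissible $\sigma$ on a Hilbert space $H$ and
projections $R_1,\dots,R_m$ on $H$ such that
$$\|R_iR_k\|\leq\ee\quad(i\neq k),\qquad
\|(1-R_i)\sigma_{ij}(1-R_i)\|\leq\ee\quad(i\leq m,\ j\in\NN).$$
\end{proposition}

\begin{proof}
Take $\sigma$ from Proposition \ref{prop:angles}, with a small $\eta$, and fix
$i<k\leq m$. Consider
$$\phi(T;\omega,\omega')=\Tr(\omega T)+\Tr(\omega'(1-T)),$$
where $0\leq T\leq1$ in $B(H)$, and $\omega$ and $\omega'$ are density operators commuting
with the $i$-th and with the $k$-th row of $\sigma$, respectively. The square roots
$\omega^{1/2}$ and $\omega'^{1/2}$ are unit vectors in the ranges of $Q_i^\sigma$ and
$Q_k^\sigma$. By the Powers--St{\o}rmer inequality \cite{PS},
$\|\omega^{1/2}-\omega'^{1/2}\|_2^2\leq\|\omega-\omega'\|_1$, and hence
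$$\min_T\phi(T;\omega,\omega')=1-\tfrac12\|\omega-\omega'\|_1
\leq\Tr(\omega^{1/2}\omega'^{1/2})\leq\eta .$$
The function $\phi$ is affine in $T$ and in the pair $(\omega,\omega')$, both of which range
over convex sets. It is weak$*$ continuous in $T$, and the set of all $T$ is weak$*$
compact. By the minimax theorem \cite{Fan} there is a single $T$ with $\phi\leq\eta$ for
all $\omega,\omega'$. Put $T_{ik}=T$ and $T_{ki}=1-T$. Doing this for all pairs and testing
on vector states, we obtain positive operators with
$$T_{ik}+T_{ki}=1,\qquad\|\sigma_{ij}T_{ik}\sigma_{ij}\|\leq\eta\qquad
(i\neq k,\ j\in\NN).$$

Let $R_i$ be the spectral projection of $T_i:=\sum_{k\neq i}T_{ik}$ for the interval
$[0,\eta^{1/2}]$. Then $1-R_i\leq\eta^{-1/2}T_i$, so
$$\|(1-R_i)\sigma_{ij}(1-R_i)\|=\|\sigma_{ij}(1-R_i)\sigma_{ij}\|\leq m\eta^{1/2}.$$
Moreover $\|T_{ik}R_i\|^2\leq\|R_iT_iR_i\|\leq\eta^{1/2}$, and thus
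$$\|R_iR_k\|\leq\|R_iT_{ik}R_k\|+\|R_iT_{ki}R_k\|\leq2\eta^{1/4}.$$
It remains to choose $\eta$ small enough.
\end{proof}

\begin{proof}[Proof of \textnormal{(b)}$\implies$\textnormal{(c)} in Theorem \ref{thm:main}]
For each $m\geq2$ apply Proposition \ref{prop:projections} with $m+1$ rows and $\ee=1/m$.
We get an admissible $\sigma^m$ and projections $R_1^m,\dots,R^m_{m+1}$ on a Hilbert space
$H_m$. These projections are non-zero, since every row of $\sigma^m$ has an entry of norm
one. Let $\cC$ be the algebra of bounded sequences in $\prod_m(B(H_m)\otimes\cA)$, modulo
those which tend to zero. The maps $\alpha_{\sigma^m}$ define an isometric
$*$-homomorphism $\alpha:\cA\to\cC$.

For $i\in\NN$ let $R_i\in\cC$ be the class of $(R_i^m\otimes1)_{m>i}$, and let $R_0$ be the
class of $(R^m_{m+1}\otimes1)_m$. Then $R_0,R_1,R_2,\dots$ are mutually orthogonal
projections. For $b\in\cB$ the element $\alpha(b)$ is the class of $(1\otimes b)_m$. So it
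commutes with all of them, and $\|\alpha(b)R_0\|=\|b\|$.

Let $a\in\cD$ with $E(a)=0$, where $E$ is as in Proposition \ref{prop:lln}. The operators
$M_j=(1-R_i^m)\sigma^m_{ij}(1-R_i^m)$ have norm at most $1/m$ and sum at most $1$. By
Proposition \ref{prop:weights},
$$\bigl\|((1-R_i^m)\otimes1)\,\alpha_{\sigma^m}(a_i)\,((1-R_i^m)\otimes1)\bigr\|
=\Bigl\|\sum_jM_j\otimes a_j\Bigr\|\leq4\Delta_m(a).$$
This tends to zero, and hence $(1-R_i)\alpha(a_i)(1-R_i)=0$.

Let $\cP$ be the algebraic free product built from $E:\cD\to\cB$. The canonical map
$\cP\to\cA$ has dense range. We have just shown that its composition with $\alpha$ and with
a faithful representation of $\cC$ is a faithful ping-pong representation; note that $H_0$
contains the range of $R_0$. By Proposition \ref{prop:pingpong}, the norm in $\cA$ of any
$y\in\cP$ equals $\|y\|_r$. So $\cA$ is the reduced free product of the algebras
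$C^*(\cB,x_i)$, and the extension of $E$ to this free product has the properties required
in (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
By assumption the $*$-homomorphism $\alpha_v$ exists for every magic unitary $v$; only its
injectivity is in question.

(1) Let $v$ be amenable, and let $\omega_k$ be the vector states on $B(H\otimes\bar H)$
given by almost commuting unit vectors $\xi_k$. Since $(v*v^\dagger)_{ii}=Q_i^v$, we have
$(v*v^\dagger)_{ij}\xi_k-\delta_{ij}\xi_k\to0$. It follows that
$$(\omega_k\otimes\id)(\id\otimes\alpha_{v^\dagger})\alpha_v(P(x))\to P(x)$$
for every $*$-polynomial $P$. So $\alpha_v$ is isometric. This applies in particular to
finite-dimensional $v$, and the second assertion now follows from Theorem \ref{thm:main}.

(2) If $\cA$ is simple, then every $\alpha_v$ is injective.

(3) Let $\ff$ be such a state and $v$ a non-amenable magic unitary of size $5$. Then
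$(\id\otimes\ff)\alpha_v(a^*a)=\ff(a^*a)1$, so $\alpha_v$ is injective and (1) applies.

For the last assertion let $\cA$ be the universal unital $C^*$-algebra generated by a
sequence of projections $x_i$. The quantum permutation groups act on it by universality.
It does not satisfy (c): any pattern of zeros and ones defines a character, so
$\Delta_k(x_1)=1$ for all $k$, whereas (c) implies (b) and hence $\Delta_k(x_1)\to0$. On
the other hand, the Haar state $h$ of $A_s(4)$ is faithful \cite{Ban}, and the action
$\alpha:\cA\to A_s(4)\otimes\cA$ is injective because of the counit. If $\psi$ is any
faithful state on the separable algebra $\cA$, then $(h\otimes\psi)\circ\alpha$ is a
faithful $A_s(4)$-invariant state.
\end{proof}

\begin{remark}
The norms of the universal sequence of projections are invariant under all amenable magic
unitaries, by Corollary \ref{cor:main}. Hence the equivalence of (b) and (c) holds for a
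magic unitary $u$, for all sequences $x$, if and only if $u$ is non-amenable. We do not know
whether the finite-dimensional magic unitaries in (b) can be replaced by the permutation
matrices alone.
\end{remark}

\begin{remark}
Let us return to states. If the $*$-distribution of $x$ with respect to a faithful state
$\ff$ on $\cA$ is quantum exchangeable, then (a) holds, since norms can be computed from
moments under the faithful map $\id\otimes\ff$.

Conversely, assume (a). Let $y$ be a reduced word \eqref{eq:word}, and let $y(s)$ be the
word with all indices shifted by $s$. In a faithful ping-pong representation,
$$y(s)=R_{i_1+s}\,y(s)+(1-R_{i_1+s})\,y(s)\,R_{i_d+s}.$$
Hence $\|y(1)+\dots+y(N)\|\leq2\sqrt N\,\|y\|$; this is the unique ergodicity of the free
shift relative to $\cB$, found by Abadie and Dykema \cite{AD}. So every permutation
invariant state $\ff$ on $\cA$ satisfies $\ff=\ff\circ E$, and is quantum exchangeable by
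\cite[Proposition 3.1]{DKW}. In particular, if the $*$-distribution of $x$ under a faithful
state is exchangeable, then the norms alone decide whether it is quantum exchangeable.
\end{remark}

\begin{remark}\label{rem:urn}
Let $(x_i)_{i\in\NN}$ be non-zero, mutually orthogonal projections. For any magic unitary
$v$ the $(v\cdot x)_i$ are again such a family, so (a) holds. Here $\cA$ is the algebra of
convergent sequences, $\cB=\CC1$, and $E$ is evaluation at infinity. This is the only
exchangeable state, and it annihilates every $x_i$. Voiculescu's free product collapses to
$\CC$ in this case, while the vertex-reduced one is $\cA$. So the degenerate case in Theorem
\ref{thm:main} cannot be avoided, and the invariant states do not in general determine the
algebra.

This sequence is the infinite version of the example with which \cite{KS} ends, a column of
the generating matrix of $A_s(n)$. Such a column is a partition of unity into $n\geq2$
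non-zero projections, and so its norms are invariant under all magic unitaries of size $n$.
If it were free and identically distributed with respect to some $E$, we would get both
$E(x_1)^2=E(x_1x_2)=0$ and $nE(x_1)=1$. Thus our theorem, too, needs an infinite sequence.
\end{remark}

\end{document}
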